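# Convexification of Permutation-Invariant Sets by Jensen's Inequality and an Application to Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kim, Tawarmalani, and Richard that recovers the convex hull of a permutation-invariant set from the convex hull of its sorted points. First, we replace the majorization theory behind their proof with one use of Jensen's inequality. The key observation is that a vector with distinct entries is a convex combination of its own adjacent transpositions and of a sorted vector that majorizes it, the latter having positive weight. Second, we show that the same argument covers sign changes and several blocks of variables. Finally, we derive their sparsity theorem without dual norms or separating hyperplanes.

**Keywords:** convex hull, permutation invariance, majorization, Jensen's inequality, sparsity

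## 1 Introduction

This paper deals with sets $S\subseteq\mathbb R^n\times\mathbb R^p$ that are unchanged when the first $n$ coordinates are permuted. The feasible region of sparse principal component analysis is such a set, and so is the graph of $\prod_i x_i$ over a cube $[a,b]^n$. Kim, Tawarmalani, and Richard [6, Theorem 2.1] showed that $\operatorname{conv}(S)$ is obtained by convexifying the sorted points of $S$ and adding a majorization constraint. From this theorem they derived convex envelopes, convex hulls of rank-constrained sets, and a generalization of the formula for the $K$-support norm [1].

Their proof relies on Rado's theorem [10], which says that the vectors majorized by $u$ are the convex combinations of the permutations of $u$. They quote it as a consequence of the theorems of Hardy, Littlewood, and Pólya and of Birkhoff. Later treatments also quote this step. Zhao [13], who extends the result to Fan–Theobald–von Neumann systems, takes it from Gowda and Jeong [4]. Shen and Kılınç-Karzan [12, Proposition 1] quote its matrix version.

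Rado's theorem is itself the special case in which $S$ consists of the permutations of one vector, so a self-contained proof must include it. The shortest proofs of it known to us are of two kinds. Rado's argument separates a point from the permutahedron by a hyperplane, sorts the normal vector using the rearrangement inequality, and sums by parts. The inductive arguments [5, 7] select two coordinates, transfer mass between them, and check that majorization survives and that the problem has become smaller.

Our proof needs no separation theorem, rearrangement inequality, induction, or doubly stochastic matrices. Its outline is as follows. Let $T_k$ exchange coordinates $k$ and $k+1$. If a sorted vector $u$ majorizes a strictly decreasing vector $x$, then there are explicit weights $w_k\ge0$, with sum $W$, such that

$$
(1+W)\,x=u+\sum_{k=1}^{n-1}w_k\,T_kx. \tag{1}
$$

A permutation-invariant convex function $f$ therefore satisfies $(1+W)f(x)\le f(u)+Wf(x)$, that is, $f(x)\le f(u)$. Taking $f$ to be the distance to the permutahedron of $u$ places $x$ in that permutahedron.

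The ingredients have precedents. The inequality $f(x)\le f(u)$ is classical [8, Section 3.C], and the telescoping sum behind (1) is the summation by parts in Rado's argument. Identity (1) can also be written as $u=Ax$ with $A$ a tridiagonal M-matrix. We recall representations of this kind from Chao and Wong [3] (see also [2]) and claim no novelty for them. Cancelling $Wf(x)$ is analogous to Rådström's cancellation law [11]. What we have not seen elsewhere is the reading of (1) as a convex combination with the orbit of $x$ on both sides, and the proof that results.

Section 2 proves the main theorem and then its signed and multi-block versions. Section 3 applies them to the sparsity theorem of [6]. None of the proofs depends on a cited result.

## 2 Convex hulls under permutation and sign invariance

In this section, $S\subseteq\mathbb R^n\times\mathbb R^p$ with $p\ge0$, and $S$ need not be closed or bounded. We call $S$ *permutation-invariant with respect to $x$* if $(Px,z)\in S$ for every $(x,z)\in S$ and every permutation matrix $P$. A function is permutation-invariant if $f(Px)=f(x)$ for all $x$ and $P$. *Sign-invariance* is defined in the same way, using diagonal matrices with diagonal entries $\pm1$.

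We write $e_k$ for the $k$th unit vector, $x_{[i]}$ for the $i$th largest entry of $x$, and $x_\Delta=(x_{[1]},\dots,x_{[n]})$. We set $\Delta=\{x\mid x_1\ge\dots\ge x_n\}$ and $\Delta_+=\Delta\cap\mathbb R^n_+$.

**Definition 2.1.** We write $u\ge_{wm}x$ (*weak majorization*) if $\sum_{i=1}^ku_{[i]}\ge\sum_{i=1}^kx_{[i]}$ for $k=1,\dots,n$. We write $u\ge_mx$ (*majorization*) if, in addition, equality holds for $k=n$.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, convex, and permutation-invariant. If $u\ge_mx$, then $f(x)\le f(u)$.*

*Proof.* By invariance, we may assume that $x,u\in\Delta$. Adding $\varepsilon(n,n-1,\dots,1)$ with $\varepsilon>0$ to both vectors preserves $u\ge_m x$. By continuity, we may therefore also assume that $x_1>\dots>x_n$.

Let $d_k=\sum_{i=1}^k(u_i-x_i)$, so that $d_k\ge0$ and $d_n=0$. For $k<n$, let $w_k=d_k/(x_k-x_{k+1})\ge0$. Since $x-T_kx=(x_k-x_{k+1})(e_k-e_{k+1})$,

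$$
u-x=\sum_{k=1}^{n-1}d_k(e_k-e_{k+1})=\sum_{k=1}^{n-1}w_k(x-T_kx). \tag{2}
$$

This is (1), with $W=\sum_kw_k$. Jensen's inequality gives

$$
(1+W)f(x)\le f(u)+\sum_{k=1}^{n-1}w_kf(T_kx)=f(u)+Wf(x). \tag{3}
$$

Hence $f(x)\le f(u)$. ∎

We now prove the main theorem.

**Theorem 2.1** ([6, Theorem 2.1]). *Let $S$ be permutation-invariant with respect to $x$, and let $S_0=S\cap(\Delta\times\mathbb R^p)$. Then*

$$
\operatorname{conv}(S)=\bigl\{(x,z)\bigm|\text{there is } u \text{ with }(u,z)\in\operatorname{conv}(S_0)\text{ and }u\ge_mx\bigr\}. \tag{4}
$$

*Proof.* Let $(x,z)=\sum_j\lambda_j(x^j,z^j)$ be a convex combination of points of $S$, and set $u=\sum_j\lambda_j(x^j)_\Delta\in\Delta$. Each $((x^j)_\Delta,z^j)$ lies in $S_0$, so $(u,z)\in\operatorname{conv}(S_0)$. For every set $I$ of $k$ indices,

$$
\sum_{i\in I}x_i=\sum_j\lambda_j\sum_{i\in I}x^j_i\le\sum_j\lambda_j\sum_{i=1}^kx^j_{[i]}=\sum_{i=1}^ku_i,
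$$

with equality when $k=n$. Thus $u\ge_mx$.

Conversely, let $(u,z)\in\operatorname{conv}(S)$ and $u\ge_mx$. Let $\Pi$ be the convex hull of the permutations of $u$. Applying $P$ to each term of a convex combination representing $(u,z)$ shows that $(Pu,z)\in\operatorname{conv}(S)$. Hence $\Pi\times\{z\}\subseteq\operatorname{conv}(S)$. Since $\Pi$ is compact, convex, and permutation-invariant, the distance $f(y)=\min_{v\in\Pi}\|y-v\|_2$ is continuous, convex, and permutation-invariant. Lemma 2.1 gives $f(x)\le f(u)=0$. Therefore $x\in\Pi$ and $(x,z)\in\operatorname{conv}(S)$. ∎

**Example 2.1.** For $u=(5,1,0)$ and $x=(3,2,1)$, the weights are $w=(2,1)$, and (1) reads

$$
4\,(3,2,1)=(5,1,0)+2\,(2,3,1)+(3,1,2).
$$

**Remark 2.1.** The second half of the proof assumes only that $(u,z)\in\operatorname{conv}(S)$. Hence (4) holds with $S_0$ replaced by any set between $S_0$ and $\operatorname{conv}(S)$, which covers [6, Remark 2.1]. The extended formulation of [6, Theorem 2.2] follows by substituting

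$$
\sum_{i=1}^kx_{[i]}=\min_{r\in\mathbb R}\Bigl\{kr+\sum_{i=1}^n\max\{x_i-r,0\}\Bigr\}
$$

into (4). This formula holds because $x_i\le r+\max\{x_i-r,0\}$ makes every $r$ give an upper bound, and $r=x_{[k]}$ gives equality.

We turn next to sign changes, for which only the reflections in (2) have to be adapted.

**Lemma 2.2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, convex, and sign-invariant. Then $f(x)\le f(u)$ in each of the following cases:*

1. *$u\ge|x|$;*
2. *$f$ is also permutation-invariant and $u\ge_{wm}|x|$.*

*Proof.* Let $R_k$ change the sign of coordinate $k$, so that $x-R_kx=2x_ke_k$.

In Case 1, invariance and the perturbation of Lemma 2.1 let us assume that all $x_k>0$. Then $u-x=\sum_{k=1}^nw_k(x-R_kx)$ with $w_k=(u_k-x_k)/(2x_k)\ge0$.

In Case 2, we may likewise assume that $u\in\Delta$ and $x_1>\dots>x_n>0$. Now $d_n\ge0$ need not vanish, so (2) acquires the extra term $d_ne_n=w_n(x-R_nx)$, with $w_n=d_n/(2x_n)\ge0$.

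Since $f(R_kx)=f(x)$, the computation (3) applies in both cases. ∎

The following table records the notation for the three kinds of invariance.

| Invariance | Cone $D$ | Representative of $x$ in $D$ | Relation $u\succeq x$ |
|---|---|---|---|
| permutation | $\Delta$ | $x_\Delta$ | $u\ge_mx$ |
| sign | $\mathbb R^n_+$ | $\lvert x\rvert$ | $u\ge\lvert x\rvert$ |
| both | $\Delta_+$ | $\lvert x\rvert_\Delta$ | $u\ge_{wm}\lvert x\rvert$ |

The next statement contains Theorems 2.3 and 2.4 of [6].

**Theorem 2.2.** *Let $S\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_b}\times\mathbb R^p$ have one of the three kinds of invariance with respect to each block $x^\ell$, $\ell=1,\dots,b$. Let $D_\ell$ and $\succeq_\ell$ be the corresponding cone and relation, and let $S_0=S\cap(D_1\times\dots\times D_b\times\mathbb R^p)$. Then $(x^1,\dots,x^b,z)\in\operatorname{conv}(S)$ if and only if there are $u^1,\dots,u^b$ with*

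$$
(u^1,\dots,u^b,z)\in\operatorname{conv}(S_0)\quad\text{and}\quad u^\ell\succeq_\ell x^\ell\ \text{ for all }\ell.
$$

*Proof.* Write $(x^1,\dots,x^b,z)\in\operatorname{conv}(S)$ as a convex combination of points of $S$, and replace every block of every term by its representative. The result is a point $(u^1,\dots,u^b,z)\in\operatorname{conv}(S_0)$. For a permutation block, $u^\ell\succeq_\ell x^\ell$ is the partial-sum estimate in the proof of Theorem 2.1. For a sign block, it is the triangle inequality. For a block with both invariances, it is the triangle inequality followed by that estimate.

Conversely, start from $(u^1,\dots,u^b,z)\in\operatorname{conv}(S)$ and replace $u^\ell$ by $x^\ell$ one block at a time, treating the other blocks as part of $z$. By the second half of the proof of Theorem 2.1, each replacement stays in $\operatorname{conv}(S)$. For the two signed kinds, $\Pi$ is the convex hull of the sign changes, respectively the signed permutations, of $u^\ell$, and Lemma 2.2 takes the place of Lemma 2.1. ∎

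## 3 The sparsity theorem

In this section, $\|\cdot\|_s$ is a sign- and permutation-invariant norm, $K\in\{1,\dots,n\}$, and $\operatorname{card}(x)$ counts the nonzero entries of $x$. We consider

$$
N=\{x\in\mathbb R^n\mid\|x\|_s\le1,\ \operatorname{card}(x)\le K\},\qquad \|x\|_c=\inf\{t>0\mid x\in t\operatorname{conv}(N)\}.
$$

Fix $x\in\mathbb R^n$, let $y=|x|_\Delta$, and define

$$
F(x)=\{v\in\Delta_+\mid v_i=0\text{ for }i>K,\ \ v\ge_{wm}|x|\}.
$$

Following [6], let $s_i=(y_i+\dots+y_n)/(K-i+1)$ for $i=1,\dots,K$. Let $q$ be the first index that minimizes $s_i$, let $\delta=s_q$, and set

$$
u(x)=(y_1,\dots,y_{q-1},\underbrace{\delta,\dots,\delta}_{K-q+1},0,\dots,0).
$$

In [6], the optimality of $u(x)$ is proved by constructing a dual certificate for the given norm. We use instead a property that does not involve the norm: $u(x)$ is the least element of $F(x)$ under weak majorization. For positive entries and equal totals, this property is due to Massey and Ruiz [9, Proposition 2.3], who found it in the study of frames. We prove the form that we need.

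**Proposition 3.1.** *We have $u(x)\in F(x)$ and $u(x)\ge_m|x|$. Moreover, $v\ge_{wm}u(x)$ for every $v\in F(x)$.*

*Proof.* Write $u=u(x)$, and denote partial sums by capital letters, so that $U_k=u_1+\dots+u_k$ and $U_0=0$. If $q>1$, then $s_{q-1}\ge\delta$ gives

$$
y_{q-1}=(K-q+2)s_{q-1}-(K-q+1)\delta\ge\delta.
$$

Thus $u\in\Delta_+$. By construction, $U_k=Y_k$ for $k<q$ and $U_k=Y_n\ge Y_k$ for $k\ge K$. For $q\le k<K$,

$$
U_k=Y_n-(K-k)\delta\ge Y_n-(K-k)s_{k+1}=Y_k.
$$

Hence $u\ge_m|x|$ and $u\in F(x)$.

Now let $v\in F(x)$. Then $V_k\ge Y_k=U_k$ for $0\le k<q$, and $V_k=V_n\ge Y_n=U_k$ for $k\ge K$. On $q-1\le k\le K$, the sequence $V_k-U_k$ is concave, because its increments $v_k-\delta$ are nonincreasing. It is nonnegative at both ends of this range, and therefore throughout. ∎

**Theorem 3.1** (Sparsity theorem; [6, Theorems 3.1 and 3.2]). *For every $x\in\mathbb R^n$, the vector $u(x)$ minimizes $\|\cdot\|_s$ over $F(x)$, and $\|x\|_c=\|u(x)\|_s$.*

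*Proof.* The first claim follows from Proposition 3.1 and Lemma 2.2 with $f=\|\cdot\|_s$.

For $t>0$, the set $tN$ is sign- and permutation-invariant, and

$$
tN\cap\Delta_+=\{v\in\Delta_+\mid v_i=0\text{ for }i>K,\ \|v\|_s\le t\}
$$

is convex. By Theorem 2.2, $x\in t\operatorname{conv}(N)$ if and only if some $v\in F(x)$ satisfies $\|v\|_s\le t$. By the first claim, this holds if and only if $\|u(x)\|_s\le t$. ∎

For the Euclidean norm, Theorem 3.1 gives the formula of [1] for the $K$-support norm:

$$
\|x\|_c^2=\sum_{i<q}y_i^2+\frac1{K-q+1}\Bigl(\sum_{i\ge q}y_i\Bigr)^2 .
$$

## 4 Conclusion

We proved the convexification theorem of [6] for arbitrary permutation-invariant sets, including the step that earlier proofs quote from majorization theory. One inclusion comes from sorting the terms of a convex combination. The other comes from applying Jensen's inequality to identity (1), with ties removed by continuity. Adding sign changes to that identity yields the signed and multi-block theorems, and a comparison of partial sums then yields the sparsity theorem.

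## References

[1] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* 25, 2012. arXiv:1204.5043.

[2] R. A. Brualdi, S.-G. Hwang, and S.-S. Pyo. Vector majorization via positive definite matrices. *Linear Algebra and its Applications* 257, 1997.

[3] K.-M. Chao and C. S. Wong. Applications of M-matrices to majorization. *Linear Algebra and its Applications* 169, 1992.

[4] M. S. Gowda and J. Jeong. Commutativity, majorization, and reduction in Fan–Theobald–von Neumann systems. arXiv:2209.14175, 2022.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

[6] J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573, 2019. Numbering refers to the version dated August 6, 2021.

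[7] A. S. Markus. The eigen- and singular values of the sum and product of linear operators. *Russian Mathematical Surveys* 19(4), 1964.

[8] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[9] P. Massey and M. Ruiz. Minimization of convex functionals over frame operators. *Advances in Computational Mathematics* 32, 2010. arXiv:0710.1258.

[10] R. Rado. An inequality. *Journal of the London Mathematical Society* 27:1–6, 1952.

[11] H. Rådström. An embedding theorem for spaces of convex sets. *Proceedings of the American Mathematical Society* 3:165–169, 1952.

[12] L. Shen and F. Kılınç-Karzan. From majorization to scaling: advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363, 2026.

[13] R. Zhao. On the convexification of spectral sets induced by non-invariant sets. arXiv:2405.14143, 2024.
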